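# Exact Individual Selection in Penalized Q-Learning with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference for an optimal dynamic treatment regime is non-regular when some patients do equally well on two treatments. Penalized Q-learning restores a normal limit by selecting these patients, but its original theory requires covariates with finite support. We propose a version that selects a subspace of treatment contrasts, for any fixed numbers of stages and treatments. With probability tending to one it classifies all $n$ patients correctly and equals the oracle estimator, so Wald intervals are valid. No margin condition is needed. The result holds at every parameter value for the usual combinations of categorical and continuous covariates. For an arbitrary covariate distribution it holds, within each pattern of ties, outside a set of Hausdorff codimension at least one. We also prove two optimality results. In any $\sigma$-compact model, if some procedure selects individuals exactly, then so does ours whenever its penalty grows slowly enough. With two Poisson covariates, no procedure has the oracle property everywhere, and our bound on the exceptional set is sharp.

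## 1. Introduction

Chronic diseases are usually treated in stages, and each choice should depend on how the patient has fared so far. A dynamic treatment regime expresses such a strategy as a sequence of decision rules (Murphy, 2003). Q-learning estimates the best regime by a backward sequence of regressions. The response in each regression contains a maximum over the treatments of the next stage, which is not differentiable where two treatments are tied. When ties have positive probability, the earlier-stage estimators are in general asymptotically biased and non-normal (Robins, 2004).

Song, Wang, Zeng and Kosorok (2015), cited below as SWZK, proposed to find the tied patients by penalizing each individual's treatment effect. They called this step individual selection. Their Theorem 2 states that all zero effects are estimated as zero with probability tending to one. Their main result, Theorem 4, is a normal limit for the first-stage estimator. Both are stated for two stages, two treatments and second-stage tailoring covariates with finite support. SWZK leave continuous covariates and multilevel treatments open.

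Finite support keeps the nonzero effects away from zero. With a continuous covariate, a number of patients of order $\sqrt n$ typically have a nonzero effect smaller than the estimation error. The size of a fitted effect then does not reveal whether the effect is zero. True ties can be recognized in another way: they place a positive fraction of the sample exactly in one linear subspace. We therefore penalize the number of untied individuals and select a subspace. This has three advantages.

First, at every law satisfying moment and nonsingularity conditions, all true ties are found (Theorem 1).

Second, under one further condition, no other patient is selected, and the estimator equals the oracle estimator and is asymptotically normal (Theorems 2 and 3). The condition places no bound on the mass of small effects. It is automatic for the usual designs, including that of SWZK, and holds at almost every parameter value of each tie pattern for any design (Theorem 4).

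Third, the procedure is optimal in scope. Suitably tuned, it has the oracle property in every $\sigma$-compact model in which that property is attainable (Theorem 5). In general, no estimator can avoid an exceptional set of the same dimension (Theorem 6).

Section 2 states the problem and reviews earlier work. Section 3 gives the method and its asymptotic theory. Section 4 determines when the oracle property can be attained, and Section 5 discusses extensions and limitations. The Appendix contains all proofs.

## 2. Statistical Problems in Q-Learning

### 2.1 Q-Learning Procedure

We observe $n$ independent copies of a trajectory $(H_t,A_t,R_t:t=1,\dots,U)$ with law $P$, where $U\ge2$. Here $H_t$ is the history, $A_t$ is a treatment from a finite ordered set with at least two elements, and $R_t$ is the reward. We write $\mathbb P_n$ for the sample average and $|\cdot|$ for the Euclidean norm. All terms with index $U+1$ are zero.

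The working model for the stage-$t$ Q-function is $\theta^TZ_t(a)$, where $Z_t(a)=z_t(H_t,a)\in\mathbb R^{p_t}$ is a known feature vector. It need not be correctly specified. Put
$$
Z_t=Z_t(A_t),\qquad \Sigma_t=EZ_tZ_t^T,\qquad \widehat\Sigma_t=\mathbb P_nZ_tZ_t^T,\qquad Y_t(\theta)=R_t+\max_a\theta^TZ_{t+1}(a).
$$
The targets and residuals are defined backwards by
$$
\theta_{t0}=\Sigma_t^{-1}E\{Z_tY_t(\theta_{t+1,0})\},\qquad e_t=Y_t(\theta_{t+1,0})-\theta_{t0}^TZ_t .
$$
Ordinary Q-learning replaces $E$ by $\mathbb P_n$ in this recursion. The linear model of SWZK has $U=2$, $a=\pm1$ and $Z_t(a)=(S_{t1}^T,aS_{t2}^T)^T$.

### 2.2 Non-regularity and the Oracle Property

List the *contrasts* $Z_t(a)-Z_t(b)$, $a<b$, as $D_{t1},\dots,D_{tJ_t}$. A contrast $d$ is *tied* if $\theta_{t0}^Td=0$. Let $\mu_t$ be the average of the laws of the $D_{tj}$, and let $\mu_{tn}$ be the empirical distribution of the $nJ_t$ sample contrasts.

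Write $\theta^\perp=\{d:\theta^Td=0\}$. The linear subspaces $V$ with $\mu_t(\theta^\perp\setminus V)=0$ are closed under finite intersection. Hence there is a smallest one, $V_t(\theta)\subseteq\theta^\perp$. For $t\ge2$ we call $V_{t0}=V_t(\theta_{t0})$ the *tie space*. Almost surely, a contrast is tied if and only if it lies in $V_{t0}$. As in SWZK, the first stage is left unconstrained, so we set $V_{10}=\{0\}$.

The *oracle estimator* $(\widehat\theta_t^{\,o})$ is Q-learning with the stage-$t$ regression constrained by $\theta\perp V_{t0}$. A procedure has the *oracle property* at $P$ if, with probability tending to one, both of the following hold.

- **O1 (exact selection).** At every stage $t\ge2$, the sample contrasts that it declares tied are precisely the tied ones.
- **O2.** Its estimate equals $\widehat\theta_t^{\,o}$ at every stage.

Theorem 2 of SWZK states one of the two inclusions in O1. The other follows from consistency when the support is finite, but not in general.

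### 2.3 Review of Existing Approaches

Moodie and Richardson (2010) and Chakraborty, Murphy and Strecher (2010) threshold the fitted effects one at a time. Zhu, Zeng and Song (2019) combine such thresholding with high-dimensional variable selection. To capture every tie, a threshold $\tau_n$ must satisfy $\sqrt n\tau_n\to\infty$. It then also removes nonzero effects, and the resulting bias is controlled by a *margin condition*, that is, a rate for the probability of a small nonzero effect.

The work closest to ours is the adaptive Q-learning of Goldberg, Song and Kosorok (2013). It extends SWZK to continuous covariates through a penalty with data-dependent weights, subject to conditions on those weights. Theorem 6 below implies that no choice of weights gives the oracle property at every law.

Other methods give valid inference without selecting individuals. They include the adaptive intervals of Laber et al. (2014) and the value estimators of Luedtke and van der Laan (2016) and Shi, Lu and Song (2020). The softmax estimators of Chen, Austern and Syrgkanis (2023) and Whitehouse et al. (2026) are asymptotically normal under ties when the nonzero treatment gaps have a density of order $x^{\alpha-1}$ near zero, for some $\alpha>0$. Cheng, Chen and Wang (2026) prove a multi-stage oracle property for the selection of variables. Several of these papers allow nonparametric or high-dimensional models, which we do not consider. To our knowledge, no earlier result gives O1 and O2 for general covariates without a margin condition, or determines when they are attainable.

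We borrow several ideas. The counting penalty follows Schwarz (1978). Spanning candidate subspaces by sample points and counting the points they contain is the consensus principle of Fischler and Bolles (1981). Cover (1973) showed that a mean can be tested against a countable dense set if a null set of alternatives is given up. Dembo and Peres (1994) related consistent testing to countable unions of closed sets. Section 4 adapts these last two ideas.

## 3. Inference Based on Penalized Q-Learning over Subspaces

### 3.1 Estimation Procedure

Let $\lambda_n>0$ be a tuning parameter, for example $\lambda_n=\log n$. Carry out the following steps for $t=U,\dots,2$.

**Step 1.** Form the pseudo-outcomes $\widehat Y_{ti}=Y_{ti}(\widehat\theta_{t+1})$.

**Step 2.** Choose $\widehat V_t$ to minimize
$$
W_t(V)=\min_{\theta\perp V}\sum_{i=1}^n(\widehat Y_{ti}-\theta^TZ_{ti})^2+\lambda_n\,\mu_{tn}(V^c)+\dim V \tag{1}
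$$
over a family $\mathcal C_t$ of subspaces.

**Step 3.** Declare the contrasts in $\widehat V_t$ tied, and let $\widehat\theta_t$ be the least squares estimate under $\theta\perp\widehat V_t$.

Finally, set $\widehat V_1=\{0\}$ and obtain $\widehat\theta_1$ by regressing $Y_1(\widehat\theta_2)$ on $Z_1$. If some $\widehat\Sigma_t$ is singular, the estimates may be defined arbitrarily.

The second term of (1) charges $\lambda_n/(nJ_t)$ for each untied contrast. The third charges one unit for each linear constraint. An additional constraint is therefore accepted only if it creates at least $nJ_t/\lambda_n$ exact ties.

### 3.2 Implementation

All results hold for either of two choices of $\mathcal C_t$.

The first is the family of all subspaces. A minimizer exists, because replacing $V$ by the span of the sample contrasts it contains does not increase (1).

The second avoids a combinatorial search. Let $\widetilde\theta_t$ be the unconstrained regression of $\widehat Y_t$ on $Z_t$, and put
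$$
\epsilon_n=(\lambda_n/n)^{1/2}.
$$
Retain the contrasts with $|\widetilde\theta_t^Td|\le\epsilon_n|d|$. Let $V_t^{(k)}$ be the span of the retained contrasts of patients $1,\dots,k$, in their original order, and take $\mathcal C_t=\{V_t^{(k)}:0\le k\le n\}$. This chain has at most $p_t+1$ distinct members. By Gram–Schmidt orthogonalization, stage $t$ then costs $O(nJ_tp_t^2+p_t^4)$ exact arithmetic operations.

### 3.3 Asymptotic Results

For $t\ge2$ define
$$
\begin{aligned}
\omega_t(\eta)&=\sup\{\mu_t(\vartheta^\perp\setminus V_{t0}):\ \vartheta\perp V_{t0},\ |\vartheta-\theta_{t0}|\le\eta\},\\
m_t(\eta)&=\mu_t\{d:\ 0<|\theta_{t0}^Td|\le\eta|d|\}.
\end{aligned}
$$
The function $m_t$ is the mass of small nonzero effects, which a margin condition would bound. The function $\omega_t$ is the largest additional mass that a single nearby parameter ties *exactly*. If $\vartheta^Td=0$, then $|\theta_{t0}^Td|\le|\vartheta-\theta_{t0}||d|$. Hence, at every law,
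$$
\omega_t(\eta)\le m_t(\eta)\to0\qquad(\eta\to0). \tag{2}
$$
We use the following conditions.

- **A1.** $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$.
- **B1.** Each $\Sigma_t$ is nonsingular, and $EF^2<\infty$, where $F=\sum_t(1+|Z_t|)\{|R_t|+|Z_t|+\max_a|Z_{t+1}(a)|\}$.
- **B2.** $\lambda_n\omega_t(\epsilon_n)\to0$ for $t=2,\dots,U$.

Finite fourth moments suffice for the moment part of B1. Our first theorem does not use B2, so it removes the support assumption from Theorem 2 of SWZK altogether.

**Theorem 1.** *Under A1 and B1, $|\widehat\theta_t-\theta_{t0}|=o_P(\epsilon_n)$ for every $t$. For $t\ge2$,*
$$
P(\widehat V_t\supseteq V_{t0})\to1\qquad\text{and}\qquad\mu_{tn}(\widehat V_t\setminus V_{t0})=o_P(1).
$$

Thus every tie is found and the proportion of false selections vanishes. Under B2 there are no false selections at all.

**Theorem 2.** *Under A1, B1 and B2, $P(\widehat V_t=V_{t0}\text{ for all }t)\to1$. Consequently the procedure has the oracle property.*

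To state the limit law, let the columns of $\Lambda_t$ be a basis of $V_{t0}^\perp$. Let $a_t^*$ be the first maximizer of $\theta_{t0}^TZ_t(a)$. Define
$$
M_t=\Lambda_t(\Lambda_t^T\Sigma_t\Lambda_t)^{-1}\Lambda_t^T,\qquad G_t=E\{Z_tZ_{t+1}(a_{t+1}^*)^T\},
$$
with $M_t=0$ if $V_{t0}^\perp=\{0\}$. The influence functions are given by the recursion
$$
\phi_t=M_t(Z_te_t+G_t\phi_{t+1}). \tag{3}
$$

**Theorem 3.** *Under A1, B1 and B2, for every $t$,*
$$
\sqrt n(\widehat\theta_t-\theta_{t0})=\sqrt n\,\mathbb P_n\phi_t+o_P(1).
$$
*The estimators of all stages are jointly asymptotically normal. In particular, $\sqrt n(\widehat\theta_1-\theta_{10})$ converges in law to $N(0,\Omega)$, where $\Omega=E\phi_1\phi_1^T$.*

This is our extension of Theorem 4 of SWZK. The second-stage covariance printed in their preprint is nonsingular, whereas their selection result confines the estimator to $V_{20}^\perp$. The matrix $M_t$ accounts for this constraint.

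### 3.4 Variance Estimation

Compute $\widehat M_t$ from $\widehat V_t$ and $\widehat\Sigma_t$. Let $\widehat a_t$ be the first maximizer of $\widehat\theta_t^TZ_t(a)$, and put
$$
\widehat G_t=\mathbb P_nZ_tZ_{t+1}(\widehat a_{t+1})^T,\qquad \widehat e_t=\widehat Y_t-\widehat\theta_t^TZ_t .
$$
Substitute these in (3) to obtain $\widehat\phi_t$, and let $\widehat\Omega=\mathbb P_n\widehat\phi_1\widehat\phi_1^T$.

**Corollary.** *Under A1, B1 and B2, $\widehat\Omega\to\Omega$ in probability. If $c^T\Omega c>0$, the interval $c^T\widehat\theta_1\pm z_{\alpha/2}(c^T\widehat\Omega c/n)^{1/2}$ covers $c^T\theta_{10}$ with probability tending to $1-\alpha$.*

Selection can also reduce variance. Let $U=2$, let $H_2$ include the first-stage data, and suppose that $e_2$ has mean zero and variance $\sigma^2$ given $(H_2,A_2)$. With $g=G_1^T\Sigma_1^{-1}c$,
$$
c^T\Omega c=\operatorname{var}(c^T\Sigma_1^{-1}Z_1e_1)+\sigma^2\min_{v\in V_{20}}(g+v)^T\Sigma_2^{-1}(g+v).
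$$
Indeed, the two terms of $\phi_1$ are uncorrelated, and $\Sigma_2^{1/2}M_2\Sigma_2^{1/2}$ is the orthogonal projection with kernel $\Sigma_2^{-1/2}V_{20}$. Consider instead an influence function that leaves the second stage unconstrained and averages over tied treatments, as softmax smoothing does. Its variance is the same expression at one particular $v$, so it is at least as large.

## 4. Range and Optimality of the Oracle Property

### 4.1 Designs Covered by the Theory

Call a law *simple* if it gives every set $\theta^\perp$ probability zero or one. Point masses are simple. So is any polynomial image of a law with a Lebesgue density, because the zero set of a nonzero polynomial is null. For a subspace $V$, call $\Theta_V=\{\theta:V_t(\theta)=V\}$ a *tie pattern* if it is nonempty.

**Theorem 4.** *Fix $t\ge2$.*

*(a) If $\mu_t$ is a finite mixture of simple laws, then for every $\theta_{t0}$ we have $\omega_t(\eta)=0$ for all small $\eta$. Hence B2 holds at stage $t$ for every sequence satisfying A1.*

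*(b) If $\lambda_n=\log n$ and $m_t(\eta)\log(1/\eta)\to0$ as $\eta\to0$, then B2 holds at stage $t$.*

*(c) Let $\lambda_n=\log n$ and let $\mu_t$ be arbitrary. Let $\Theta_V$ be a tie pattern and put $q=\dim V^\perp$. If $q=0$, B2 holds at stage $t$ on $\Theta_V$. If $q\ge1$, then $\Theta_V$ has full Lebesgue measure in $V^\perp$, and the set of $\theta_{t0}\in\Theta_V$ at which B2 fails at stage $t$ has Hausdorff dimension at most $q-1$.*

Part (a) contains the finite-support setting of SWZK. It also covers finitely valued covariates combined with continuous ones having arbitrary conditional densities, and features built from interactions, polynomials and splines. The mixture components need not be known, and $m_t$ may tend to zero arbitrarily slowly.

For example, let the contrast be $(1,I,IX)$, with $I$ binary and $X$ continuous, and let $\theta_{t0}=(0,0,1)^T$. With probability tending to one, all patients with $I=0$ are selected and none with $I=1$ is, however strongly $X$ concentrates near zero.

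Part (b) contains every polynomial margin condition. If $\mu_t\{0<|\theta_{t0}^Td|\le x\}=O(x^\alpha)$, then splitting at $|d|=\eta^{-1/2}$ and using B1 gives $m_t(\eta)=O(\eta^{\alpha/2}+\eta)$.

Part (c) applies within each tie pattern. It therefore covers the non-regular parameters, which a statement about almost every point of $\mathbb R^{p_t}$ would miss.

### 4.2 Optimality

A model $\mathcal P$ is *$\sigma$-compact* if it is a countable union of sets that are compact in total variation. Examples are continuously parametrized families with an open or closed Euclidean parameter set, and the class of all Hölder densities on a cube. Write $V_0(P)=(V_{20},\dots,V_{U0})$.

**Theorem 5.** *Let $\mathcal P$ be a $\sigma$-compact model whose members satisfy B1. The following are equivalent.*

*(i) Some procedure, which may be randomized and may depend on $\mathcal P$, achieves exact selection at every $P\in\mathcal P$.*

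*(ii) $\mathcal P$ is a countable union of compact sets on each of which $V_0(P)$ is constant.*

*(iii) There is a sequence $\bar\lambda_n\to\infty$ such that, whenever $\lambda_n\to\infty$ and $\lambda_n\le\bar\lambda_n$, the procedure of Section 3 has the oracle property and satisfies the conclusions of Theorem 3 and the Corollary at every $P\in\mathcal P$.*

Condition (ii) is a criterion of the Dembo–Peres type. The main content of the theorem is that the single objective function (1) succeeds whenever anything does. Knowledge of the model is needed only to cap the growth of $\lambda_n$.

### 4.3 A Trial with Two Count Covariates

Let $A_1,A_2$ be uniform on $\{-1,1\}$, let $X_1,X_2$ be Poisson with mean one, and let $\xi$ be standard normal, all independent. For $\psi\in\mathbb R^3$ define $P_\psi$ by
$$
S=1(A_1=1)\,(1,X_1,X_2)^T,\qquad R_1=0,\qquad R_2=A_2\psi^TS+\xi .
$$
Take $Z_1(a)=(1,a)^T$ and $Z_2(a)=aS$. Both working models are correct, B1 holds, and $\theta_{20}=\psi$. The first-stage treatment coefficient, which is the second coordinate of $\theta_{10}$, equals $f(\psi)=E|\psi^TS|$. Let $T_n^o$ be its oracle estimator. The tie space is nonzero exactly on the planes
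$$
\Pi_k=\{\psi:\psi_1+k_1\psi_2+k_2\psi_3=0\},\qquad k\in\{0,1,\dots\}^2 .
$$

**Theorem 6.** *Let $T_n$ be any estimator such that $\sqrt n(T_n-T_n^o)\to0$ in $P_\psi$-probability for almost every $\psi$ in each plane $\Pi_k$. Then the set of $\psi\notin\bigcup_k\Pi_k$ at which $\sqrt n\{T_n-f(\psi)\}$ is not bounded in probability has Hausdorff dimension at least $2$. In particular, no procedure has the oracle property at every $\psi$.*

By Theorem 4(c), our estimator with $\lambda_n=\log n$ satisfies the hypothesis, and its exceptional set has dimension at most $2$. The bound $q-1$ is therefore attained, and no estimator satisfying the hypothesis does better.

Two further consequences follow. The rate in Theorem 1 cannot be replaced by $O_P(n^{-1/2})$. Also, the finite-support assumption of SWZK cannot be relaxed to discreteness, whatever estimator is used. With a single Poisson covariate, by contrast, the nonzero effects are bounded away from zero, and Theorem 4(b) applies at every parameter.

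## 5. Discussion

The oracle property of (1) requires no lower bound on individual effects and no upper bound on the mass of small effects. It can fail only if the true parameter is approached very rapidly by parameters having additional exact ties. Theorem 6 shows that this obstruction belongs to the problem itself.

Two extensions need no new argument. Step 2 can be applied at the first stage, if first-stage ties are of interest. The list of contrasts can also be enlarged, since the proofs use only that it includes the treatment contrasts. Adding the coordinate vectors gives simultaneous variable selection and individual selection.

Our results are pointwise in $P$, with fixed dimensions and a fixed horizon. The intervals are not uniformly valid near a change of tie pattern. This is a general feature of oracle procedures (Leeb and Pötscher, 2008; Laber et al., 2014). Growing dimension and the finite-sample choice of $\lambda_n$ are not addressed here.

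## Appendix: Proofs

We omit the stage index when it is fixed, and write $V_0$ and $\theta_0$ for $V_{t0}$ and $\theta_{t0}$.

A set shattered by the linear subspaces of $\mathbb R^p$ is linearly independent, so this class has Vapnik–Chervonenkis dimension at most $p$. The uniform law of large numbers for such classes (Vershynin, 2018, Theorem 8.3.23) gives a constant $K_p$ with the following property. For every law $\nu$ on $\mathbb R^p$ and the empirical measure $\nu_N$ of $N$ independent draws,
$$
E\sup_V|\nu_N(V)-\nu(V)|\le K_pN^{-1/2}. \tag{4}
$$
Apply (4) to each of the $J$ contrasts, and use $\mu(V\setminus V')=\mu(V)-\mu(V\cap V')$. This gives
$$
\Delta_n:=\sup_{V,V'}|\mu_n(V\setminus V')-\mu(V\setminus V')|=O_P(n^{-1/2}). \tag{5}
$$

**Lemma 1.** *Fix $t\ge2$. (i) There is $\delta>0$ such that $\mu(V_0\setminus V)\ge\delta$ for every subspace $V\not\supseteq V_0$. (ii) Almost surely, the tied contrasts of the first $k$ patients span $V_0$ for all large $k$.*

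*Proof.* Both claims are trivial if $V_0=\{0\}$. Otherwise, consider $u\mapsto\mu(V_0\setminus u^\perp)$ on the unit sphere of $V_0$. It is lower semicontinuous by Fatou's lemma, and positive by the minimality of $V_0$. Its minimum $\delta$ is therefore positive. If $V\not\supseteq V_0$, then $V\cap V_0\subseteq u^\perp$ for some such $u$, which proves (i).

Suppose that the current span $V$ is a proper subspace of $V_0$. By (i), the next patient has a contrast in $V_0\setminus V$ with conditional probability at least $\delta$. Each such event raises the dimension, which proves (ii). ∎

**Lemma 2.** *Assume B1 and fix $t<U$. For any random vectors $h_n$, put*
$$
\rho_n=\mathbb P_nZ_t\{Y_t(\theta_{t+1,0}+h_n)-Y_t(\theta_{t+1,0})\}.
$$
*(i) $|\rho_n|\le|h_n|\,\mathbb P_nF$.*

*(ii) If $h_n\perp V_{t+1,0}$ and $h_n=o_P(1)$, then $\rho_n=G_th_n+o_P(1)|h_n|$. Moreover $\mathbb P_nZ_tZ_{t+1}(a_n)^T\to G_t$ in probability, where $a_n$ is the first maximizer of $(\theta_{t+1,0}+h_n)^TZ_{t+1}(a)$.*

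*Proof.* Part (i) follows from $|Y_t(\theta)-Y_t(\theta')|\le|\theta-\theta'|\max_a|Z_{t+1}(a)|$.

For (ii), let $\mathcal N_\eta$ be the set of trajectories having a stage-$(t+1)$ contrast with $0<|\theta_{t+1,0}^Td|\le\eta|d|$. Suppose that $|h_n|\le\eta$, and consider a patient outside $\mathcal N_\eta$. Each untied contrast keeps the sign of its effect when $h_n$ is added to the parameter. Each tied contrast lies in $V_{t+1,0}$ and so remains tied. Hence $a_n=a_{t+1}^*$, and the increment of $Y_t$ is exactly $h_n^TZ_{t+1}(a_{t+1}^*)$.

Let $G_{tn}=\mathbb P_nZ_tZ_{t+1}(a_{t+1}^*)^T$. Bounding the contributions of the remaining patients gives
$$
|\rho_n-G_{tn}h_n|\le2|h_n|\,\mathbb P_nF1_{\mathcal N_\eta},\qquad
\|\mathbb P_nZ_tZ_{t+1}(a_n)^T-G_{tn}\|\le2\,\mathbb P_nF1_{\mathcal N_\eta}.
$$
By the law of large numbers, $G_{tn}\to G_t$ and $\mathbb P_nF1_{\mathcal N_\eta}\to EF1_{\mathcal N_\eta}$. The last quantity tends to zero with $\eta$, because $\mathcal N_\eta$ decreases to the empty set. ∎

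### Proof of Theorem 1

We use backward induction. Assume that $\widehat\theta_{t+1}-\theta_{t+1,0}=o_P(\epsilon_n)$, which is vacuous for $t=U$. Since $EZ_te_t=0$, the central limit theorem and Lemma 2(i) give
$$
\widetilde\theta_t-\theta_{t0}=\widehat\Sigma_t^{-1}\mathbb P_nZ_t\{e_t+Y_t(\widehat\theta_{t+1})-Y_t(\theta_{t+1,0})\}=O_P(n^{-1/2})+o_P(\epsilon_n)=o_P(\epsilon_n). \tag{6}
$$
For $t=1$ this completes the step. Let $t\ge2$.

*The tie space is a candidate.* Only the chain needs an argument. By (6), $|\widetilde\theta-\theta_0|\le\epsilon_n$ with probability tending to one. On this event every tied contrast is retained, and every retained untied contrast satisfies $0<|\theta_0^Td|\le2\epsilon_n|d|$.

For fixed $k$, the probability that one of the first $k$ patients has a contrast satisfying this inequality is at most $kJm(2\epsilon_n)\to0$. So, with probability tending to one, $V^{(k)}$ is the span of their tied contrasts. Letting $k\to\infty$ and using Lemma 1(ii) gives $P(V_0\in\mathcal C)\to1$. We work on this event.

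*The basic inequality.* Put
$$
L(V)=n\min_{\theta\perp V}(\theta-\widetilde\theta)^T\widehat\Sigma(\theta-\widetilde\theta).
$$
The first term of (1) equals $L(V)$ plus a quantity free of $V$. Thus $W(\widehat V)\le W(V_0)$ reads
$$
L(\widehat V)+\lambda_n\mu_n(V_0\setminus\widehat V)+\dim\widehat V\le L(V_0)+\lambda_n\mu_n(\widehat V\setminus V_0)+\dim V_0. \tag{7}
$$
Since $\theta_0\perp V_0$, (6) gives $L(V_0)=o_P(\lambda_n)$. Then (7) gives $L(\widehat V)=O_P(\lambda_n)$. Because $\widehat\Sigma\to\Sigma$, which is positive definite, $|\widehat\theta-\theta_0|=O_P(\epsilon_n)=o_P(1)$.

*Conclusion.* As $\widehat V\subseteq\widehat\theta^\perp$, the argument for (2) and the bound (5) yield
$$
\mu_n(\widehat V\setminus V_0)\le m(|\widehat\theta-\theta_0|)+\Delta_n=o_P(1).
$$
Dividing (7) by $\lambda_n$ now gives
$$
L(\widehat V)/\lambda_n+\mu_n(V_0\setminus\widehat V)=o_P(1).
$$
Both terms are nonnegative. The first, with (6), gives $|\widehat\theta-\theta_0|=o_P(\epsilon_n)$. The second, with (5) and Lemma 1(i), gives $P(\widehat V\supseteq V_0)\to1$. ∎

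### Proof of Theorem 2

Fix $t\ge2$. With probability tending to one, (7) holds, $\widehat V\supseteq V_0$ and $|\widehat\theta-\theta_0|\le\epsilon_n$. On this event $L(\widehat V)\ge L(V_0)$. Also $\widehat\theta\perp V_0$ and $\widehat V\subseteq\widehat\theta^\perp$, so $\mu(\widehat V\setminus V_0)\le\omega(\epsilon_n)$. By (7),
$$
0\le\dim\widehat V-\dim V_0\le\lambda_n\omega(\epsilon_n)+\lambda_n\Delta_n .
$$
The right side is $o_P(1)$ by B2, A1 and (5). The difference of dimensions is an integer, so $P(\widehat V=V_0)\to1$. When this equality holds at every stage, O1 and O2 hold almost surely. ∎

### Proof of Theorem 3 and the Corollary

By Theorem 2 it suffices to treat the oracle estimator, so we take $\widehat V_t=V_{t0}$. The remainder of this proof uses only B1.

Let $h_t=\widehat\theta_t^{\,o}-\theta_{t0}$, which is orthogonal to $V_{t0}$. Since $\widehat M_t\widehat\Sigma_t\theta_{t0}=\theta_{t0}$,
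$$
h_t=\widehat M_t\,\mathbb P_nZ_t\{e_t+Y_t(\theta_{t+1,0}+h_{t+1})-Y_t(\theta_{t+1,0})\}.
$$
Suppose that $h_{t+1}=\mathbb P_n\phi_{t+1}+o_P(n^{-1/2})$. By Lemma 2(ii) and $\widehat M_t\to M_t$,
$$
h_t=M_t(\mathbb P_nZ_te_t+G_t\mathbb P_n\phi_{t+1})+o_P(n^{-1/2})=\mathbb P_n\phi_t+o_P(n^{-1/2}).
$$
Each $\phi_t$ has mean zero and finite variance. Backward induction and the central limit theorem prove Theorem 3.

Lemma 2(ii) also gives $\widehat G_t\to G_t$ in probability, and
$$
\mathbb P_n|Z_t(\widehat e_t-e_t)|^2\le(|h_t|+|h_{t+1}|)^2\,\mathbb P_nF^2=o_P(1).
$$
Backward induction in (3) then yields $\mathbb P_n|\widehat\phi_t-\phi_t|^2=o_P(1)$. The Cauchy–Schwarz inequality and the law of large numbers give $\widehat\Omega\to\Omega$, and Slutsky's lemma gives the coverage. ∎

### Proof of Theorem 4

(a) Let $\nu$ be a mixture component with positive weight. The set $L_\nu=\{\vartheta:\nu(\vartheta^\perp)=1\}$ is a linear subspace and hence closed. If $\theta_0\in L_\nu$, then $\nu(V_0)=1$, so $\nu(\vartheta^\perp\setminus V_0)=0$ for all $\vartheta$. If $\theta_0\notin L_\nu$, then $\nu(\vartheta^\perp)=0$ for all $\vartheta$ near $\theta_0$, because $\nu$ is simple. There are finitely many components, so $\omega$ vanishes near zero.

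(b) This follows from (2) and $\log(1/\epsilon_n)\sim\frac12\log n$.

(c) If $q=0$, then $V=\mathbb R^p$ and $\omega\equiv0$. Let $q\ge1$. For $d\notin V$, the set $V^\perp\cap d^\perp$ is a hyperplane of $V^\perp$. By Fubini's theorem, $\mu(\theta^\perp\setminus V)=0$ for almost every $\theta\in V^\perp$. For such $\theta$, the restrictions of $\mu$ to $\theta^\perp$ and to $V$ coincide. The same is true for any member of $\Theta_V$, and this restriction determines $V(\theta)$. Hence $\Theta_V$ has full measure.

If $\mu(V^c)=0$, then again $\omega\equiv0$. Otherwise apply (4) to $\nu=\mu(\cdot\mid V^c)$ with $N=\lceil4K_p^2k^4\rceil$, for $k=1,2,\dots$. Some realization of the sample lies in $V^c$ and has discrepancy less than $k^{-2}$. We obtain a fixed set $\mathcal D_k\subset V^c$ of $O(k^4)$ points that meets every subspace $V'$ with $\mu(V'\setminus V)\ge k^{-2}$.

Suppose that B2 fails at $\theta_0\in\Theta_V$. Then there is $c>0$ such that, for infinitely many $n$, some $\vartheta\in V^\perp$ satisfies
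$$
|\vartheta-\theta_0|\le\epsilon_n,\qquad \mu(\vartheta^\perp\setminus V)>c/\log n .
$$
Put $k=\lceil\log n\rceil$ and $r_k=(ke^{1-k})^{1/2}$. Then $\epsilon_n\le r_k$, and $c/\log n\ge k^{-2}$ for large $n$. Thus $\vartheta^\perp$ contains a point of $\mathcal D_k$. So, for infinitely many $k$, the point $\theta_0$ is within $r_k$ of one of the hyperplanes $V^\perp\cap d^\perp$ with $d\in\mathcal D_k$.

Inside a fixed ball of $V^\perp$, these neighborhoods can be covered by $O(k^4r_k^{1-q})$ balls of radius $r_k$. For every $s>q-1$ we have $\sum_kk^4r_k^{s+1-q}<\infty$. The covers with index $k\ge k_0$ contain the exceptional points of the ball, for every $k_0$. Hence the exceptional set has $s$-dimensional Hausdorff measure zero. ∎

### Proof of Theorem 5

Write $\operatorname{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Clearly (iii) implies (i).

*(i) implies (ii).* Let $\check V_n$ be the tuple, over $t\ge2$, of the spans of the contrasts declared tied. By Lemma 1(ii), $P^n\{\check V_n=V_0(P)\}\to1$ for each $P\in\mathcal P$. For a compact $\mathcal K\subseteq\mathcal P$, an integer $N$ and a tuple $v$ of subspaces, let
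$$
\mathcal K_{N,v}=\{P\in\mathcal K:\ P^n(\check V_n=v)\ge2/3\text{ for all }n\ge N\}.
$$
These sets cover $\mathcal K$, and $V_0(P)=v$ on $\mathcal K_{N,v}$. They are closed, because $\operatorname{TV}(P^n,Q^n)\le n\operatorname{TV}(P,Q)$. By the same inequality, $\mathcal K_{N,v}$ and $\mathcal K_{N,v'}$ are at distance at least $1/(3N)$ when $v\ne v'$. By compactness, only finitely many are nonempty for each $N$. Since $\mathcal P$ is $\sigma$-compact, (ii) follows.

*(ii) implies (iii).* The map $P\mapsto E_PF^2$ is lower semicontinuous. We may therefore write $\mathcal P=\bigcup_{l\ge1}\mathcal K_l$, where $\mathcal K_l$ is compact, and $V_0(P)$ is constant and $E_PF^2$ is bounded on it. For $|g|\le F$, the Cauchy–Schwarz inequality gives
$$
|E_Pg-E_Qg|^2\le2\operatorname{TV}(P,Q)\,(E_PF^2+E_QF^2).
$$
With the Lipschitz property of $Y_t$ and backward induction, this shows that each $\theta_{t0}(P)$ is continuous on $\mathcal K_l$.

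We claim that
$$
\bar m_l(\eta):=\sup_{P\in\mathcal K_l}\max_{t\ge2}m_{t,P}(\eta)\to0\qquad(\eta\to0).
$$
If not, there are $t$, $c>0$, $\eta_k\to0$ and $P_k\to P$ in $\mathcal K_l$ with $m_{t,P_k}(\eta_k)\ge c$. Let $V$ be the common stage-$t$ tie space and fix $\eta>0$. For large $k$,
$$
\{d:0<|\theta_{t0}(P_k)^Td|\le\eta_k|d|\}\subseteq\{d\notin V:|\theta_{t0}(P)^Td|\le\eta|d|\}.
$$
The right side has $\mu_{t,P}$-measure $m_{t,P}(\eta)$, so $c\le m_{t,P}(\eta)+\operatorname{TV}(P_k,P)$. Letting $k\to\infty$ and then $\eta\to0$ contradicts (2).

Put $s_n=n^{-1}+\sum_l2^{-l}\bar m_l(n^{-1/3})$, which tends to zero by dominated convergence. Let $\bar\lambda_n=\min(n^{1/3},s_n^{-1/2})$. If $\lambda_n\to\infty$ and $\lambda_n\le\bar\lambda_n$, then A1 holds and $\epsilon_n\le n^{-1/3}$. For $P\in\mathcal K_l$, (2) gives
$$
\lambda_n\omega_t(\epsilon_n)\le2^ls_n^{1/2}\to0 .
$$
So B2 holds throughout $\mathcal P$, and Theorems 2 and 3 and the Corollary apply. ∎

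### Proof of Theorem 6

*Step 1: large errors near each tie.* This step is a form of the phenomenon studied by Leeb and Pötscher (2008). Let $\psi^*\in\bigcup_k\Pi_k$ be a point where the hypothesis holds. Put $u=(1,0,0)^T$ and $\psi_n=\psi^*+cn^{-1/2}u$. We show that for each $b>0$ there is $c\in\mathbb R$ such that
$$
P_{\psi_n}^n\{\sqrt n\,|T_n-f(\psi_n)|>b\}>1/2\quad\text{for all large }n. \tag{8}
$$

Let $\widehat\psi^*$ and $T_n^*$ be the oracle statistics formed with the tie space of $\psi^*$. Generate the samples for all $c$ from the same treatments, covariates and errors, and write $\widehat\psi^*(c)$ and $T_n^*(c)$ for the resulting values. By linearity of least squares,
$$
\widehat\psi^*(c)=\widehat\psi^*(0)+cn^{-1/2}\widehat M_2\widehat\Sigma_2u .
$$
Both vectors are orthogonal to the tie space of $\psi^*$ and lie within $O_P(n^{-1/2})$ of $\psi^*$. Lemma 2(ii), applied at $\psi^*$, gives
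$$
\sqrt n\{T_n^*(c)-T_n^*(0)\}=\gamma c+o_P(1)
$$
for a constant $\gamma$ that does not depend on $c$. By dominated convergence,
$$
\sqrt n\{f(\psi_n)-f(\psi^*)\}\to\gamma'c+\pi|c|,
$$
where $\gamma'=P(\psi^{*T}S>0)-P(\psi^{*T}S<0)$ and $\pi=P(A_1=1,\ \psi^{*T}S=0)>0$. Therefore
$$
\sqrt n\{T_n^*(c)-f(\psi_n)\}=\sqrt n\{T_n^*(0)-f(\psi^*)\}+(\gamma-\gamma')c-\pi|c|+o_P(1).
$$
The first term on the right is bounded in probability, by the proof of Theorem 3. Choose the sign of $c$ so that $(\gamma-\gamma')c\le0$, and then take $|c|$ large. For all large $n$, the left side is below $-b-1$ with probability at least $3/4$.

Under $P_{\psi^*}^n$, the log likelihood ratio of $P_{\psi_n}^n$ is
$$
cn^{-1/2}\sum_iA_{2i}(u^TS_i)\xi_i-\frac{c^2}{2n}\sum_i(u^TS_i)^2,
$$
which converges in law to $N(-c^2/4,c^2/2)$. By Le Cam's first lemma the two sequences of laws are contiguous. Hence $\sqrt n(T_n-T_n^*)\to0$ in probability under $P_{\psi_n}^n$ as well, and (8) follows.

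*Step 2: a category argument on lines.* For $y=(y_1,y_2)$ with $y_1>0>y_2$, the line $\{(x,y):x\in\mathbb R\}$ meets $\Pi_k$ at $x_k=-k_1y_1-k_2y_2$. There are countably many planes. So for almost every such $y$, the ratio $y_1/y_2$ is irrational and the hypothesis holds at every point $(x_k,y)$. Fix such a $y$.

The points $x_k$ are dense in $\mathbb R$. Indeed, for any $x$, irrationality gives arbitrarily large $k_1$ for which $(x+k_1y_1)/|y_2|$ is as close as we please to a positive integer $k_2$.

For $b=1,2,\dots$ let
$$
\mathcal O_b=\bigl\{x:\ P_{(x,y)}^n\{\sqrt n\,|T_n-f(x,y)|>b\}>1/2\text{ for some }n\ge b\bigr\}.
$$
The function $f$ is continuous, and $\psi\mapsto P_\psi^n$ is continuous in total variation. Each probability in this display is therefore lower semicontinuous in $x$, so $\mathcal O_b$ is open. By (8), its closure contains every $x_k$, so it is dense.

Baire's theorem gives a point $x\in\bigcap_b\mathcal O_b$ different from all the $x_k$. The parameter $(x,y)$ lies on no plane $\Pi_k$, and $\sqrt n(T_n-f)$ is not bounded in probability there.

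The set of such parameters thus projects onto a set of full measure in a quadrant of $\mathbb R^2$. A projection does not increase Hausdorff dimension, so the set has dimension at least $2$. Finally, the oracle estimator is $\sqrt n$-consistent at every $\psi$, by the proof of Theorem 3. This gives the last assertion. ∎
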